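\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\hU}{\widehat{\mathcal{U}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\title{\bfseries Neural-Operator Stabilization of Volterra Hyperbolic PDEs\\ from Null-Controllable States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For transport PDEs with a Volterra nonlinearity of order two and higher, a learned linearizing feedback is known to give practical stability on a small ball. We extend the linearizer beyond the convergence of its series and prove that the extension is locally Lipschitz in plant and state. Any sufficiently accurate Lipschitz surrogate of it, followed by a dead zone, stabilizes every state that some input can bring to rest in one transport time within a prescribed $L^1$ bound. There is no residual, and the decay is doubly exponential. Adding a feedforward switched among finitely many signals covers any compact set of asymptotically null-controllable plant--state pairs. For Lipschitz coefficients we construct the surrogate as a network whose size is polynomial in the inverse accuracy for plants of fixed finite order, and quasi-polynomial in general.
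\end{abstract}

\section{Introduction}
\label{sec:intro}

This paper concerns boundary control of a transport equation whose source is a Volterra series in the state. Krstic~\cite{K0}, following the parabolic design of~\cite{VK}, linearized this plant by a Volterra transformation. He then analyzed the truncated feedback~\cite{K1} and replaced it with a neural operator~\cite{K2}. We strengthen the three theorems of~\cite{K2}, on Lipschitz continuity, approximation and stability.

The stability theorem of~\cite{K2} holds on a ball where the transformation differs from the identity by a contraction. It assumes that the network has Lipschitz constant below one and that the closed-loop profiles stay uniformly Lipschitz, and it leaves a residual proportional to the network error. The adaptive sequel~\cite{K3} obtains convergence to zero by learning the kernels and evaluating the nested integrals exactly, but it too is local. The size of the region is the central issue for the plant of~\cite{K2}, because the source has no linear term and small states decay without any control (Remark~\ref{rem:compare}).

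Sharper kernel estimates cannot remove the restriction. We exhibit a plant that can be brought to rest from every state, while its feedback series diverges at all large constant states. We therefore work with the function that the series expands. The transformed state at position $x$ is the value that will leave the domain $x$ time units later, and this prediction exists whenever some input can keep the solution alive for one transport time.

Feedback by prediction along characteristics is an established idea. Strecker and Aamo~\cite{SA} used it for minimum-time control of semilinear $2\times2$ systems and related it to backstepping in the linear case. With Cantoni they treated a scalar equation with a nonlocal term~\cite{SAC1} and robustness to small errors~\cite{SAC2}; see also Coron and Nguyen~\cite{CN}. Estimating a solution in $x$ rather than in $t$ is classical in hyperbolic controllability~\cite{LR}. We apply these ideas to the Volterra class, with the plant known, and obtain the following advances over~\cite{K2}:
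\begin{itemize}
\item[(i)] A Lipschitz bound for the untruncated feedback, on sets that exhaust the states from which a solution can last one transport time. For the truncated feedback we find the best possible constants, and the threshold radius below which they stay bounded in the truncation order. The constants in~\cite{K2} grow super-exponentially at every radius.
\item[(ii)] For Lipschitz coefficients, an explicit network of accuracy $\eps$ that needs no smoothness of the state. Its size is $O(\eps^{-N-2})$ for plants of order $N$ and $\exp(O(\log^2(1/\eps)))$ in general. Under the factorial coefficient bound of~\cite{K0,K1,K2}, the exponent $\log^2(1/\eps)$ is optimal among networks that sample the coefficients at fixed points.
\item[(iii)] Stabilization without residual, by a sufficiently accurate static feedback, of all states that can be steered to zero at time one within a given $L^1$ bound. These sets exhaust the region of attraction of the exact linearizer. The small-gain and trajectory-Lipschitz hypotheses are not needed.
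\item[(iv)] The same convergence on any compact set of asymptotically null-controllable plant--state pairs, after adding a switched feedforward. No controller can stabilize a pair that is not of this kind.
\end{itemize}

Section~\ref{sec:operator} defines the feedback, and Sections~\ref{sec:theorem}--\ref{sec:proof1} treat its continuity (Theorem~\ref{thm:lip}). Section~\ref{sec:NO} builds the network (Theorem~\ref{thm:NO}). Sections~\ref{sec:target}--\ref{sec:proofstab} analyze the closed loop (Theorems~\ref{thm:stab} and~\ref{thm:all}), and Section~\ref{sec:example} gives the example.

\section{Operator Definition}
\label{sec:operator}

Write $u(t)=u(\cdot,t)$, $\|u\|_{1,x}=\int_0^x|u|$ and $\|u\|_1=\|u\|_{1,1}$. The plant is
\begin{gather}
u_t(x,t)=u_x(x,t)+F[u(t)](x),\qquad u(1,t)=U(t),\qquad u(\cdot,0)=u_0,
\label{eq:plant}\\
F[u](x)=\sum_{n\ge2}\int_{T_n(x)}f_n(x,\xi)\prod_{i=1}^nu(\xi_i)\,d\xi ,
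\label{eq:F}
\end{gather}
where $T_n(x)=\{0\le\xi_n\le\dots\le\xi_1\le x\}$. As in~\cite{K0,K1}, nothing is prescribed at the outflow $x=0$. Let $\Delta_n=\{(x,\xi):0\le x\le1,\ \xi\in T_n(x)\}$.

\begin{assumption}[Majorant of the coefficients]
\label{ass:f}
Numbers $a_n\ge0$, not all zero, are given such that $\phi(s)=\sum_{n\ge2}a_ns^n$ has radius of convergence $\rho\in(0,\infty]$. The plant $f=(f_n)_{n\ge2}$ belongs to
\[
\cF=\{f:\ f_n\in C(\Delta_n),\ \|f_n\|_\infty\le n!\,a_n\text{ for all }n\ge2\}.
\]
\end{assumption}

This assumption is in force throughout. The bound used in~\cite{K0,K1,K2} is the case $a_n=D/\rho^{n-1}$, for which $\phi(s)=Ds^2/(\rho-s)$. We write $\cF_L$ for the plants in $\cF$ with each $f_n$ Lipschitz in the maximum norm with constant $L\,n!\,a_n$. For $0<R<\rho$ put
\begin{equation}
\ell=2\phi'(R),\quad \Lambda=e^{\ell},\quad Q=\frac{\phi(R)\Lambda^2}{R^2},\quad
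d_R(f,\tilde f)=\sum_{n\ge2}\frac{R^n}{n!}\|f_n-\tilde f_n\|_\infty .
\label{eq:const}
\end{equation}
Each $d_R$ induces on $\cF$ the topology of uniform convergence of every coefficient.

Extend $f_n$ symmetrically in $\xi$. This preserves its Lipschitz constant in the maximum norm and turns $\int_{T_n(x)}$ into $\frac1{n!}\int_{[0,x]^n}$. Telescoping the products then gives, for $\|u\|_{1,x},\|\tilde u\|_{1,x}\le R$,
\begin{equation}
|F[u](x)|\le\phi(\|u\|_{1,x}),\qquad
|F[u](x)-\tilde F[\tilde u](x)|\le\phi'(R)\|u-\tilde u\|_{1,x}+d_R(f,\tilde f).
\label{eq:Fbound}
\end{equation}

Given $u_0\in L^1(0,1)$ and a locally integrable input, let $z(y)=u_0(y)$ for $y<1$ and $z(y)=U(y-1)$ for $y>1$. A \emph{solution} is a continuous curve in $L^1(0,1)$ with $\|u(t)\|_1<\rho$ such that, for every $t$ and almost every $x$,
\begin{equation}
u(x,t)=z(x+t)+\int_{(x+t-1)_+}^tF[u(s)](x+t-s)\,ds .
\label{eq:mild}
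\end{equation}
On the triangle $\Theta=\{x,s\ge0,\ x+s\le1\}$ this equation does not involve the input.

\begin{definition}[Predictor and feedback]
\label{def:pred}
The set $\cD(R)$ consists of the pairs $(f,u)\in\cF\times L^1$ for which
\begin{equation}
p(x,s)=u(x+s)+\int_0^sF[p(\sigma)](x+s-\sigma)\,d\sigma,\qquad (x,s)\in\Theta,
\label{eq:pred}
\end{equation}
has a solution with $p(x,s)-u(x+s)$ continuous and $\max_s\|p(s)\|_{1,1-s}\le R$. On $\cD=\bigcup_{R<\rho}\cD(R)$ define
\begin{equation}
K[u](x)=-\int_0^xF[p(\sigma)](x-\sigma)\,d\sigma,\qquad
\cT[u]=u-K[u],\qquad \cU(f,u)=K[u](1).
\label{eq:K}
\end{equation}
\end{definition}

The predictor $p$ is unique by Lemma~\ref{lem:cut} below, and $\cT[u](x)=p(0,x)$. We write
\[
\cU_N(f,u)=\sum_{n=2}^N\int_{T_n(1)}k_n(1,\xi)\prod_{i=1}^nu(\xi_i)\,d\xi
\]
for the truncated feedback of~\cite{K1,K2}. Only one fact about its kernels is used, and only to compare $\cU_N$ with $\cU$. The Volterra series $K^V$ with kernels $k_n$ converges uniformly on a small ball of $L^\infty$, and along solutions in that ball $u-K^V[u]$ satisfies $w_t=w_x$; see~\cite[Sections 2--4]{K0} and~\cite[Sections 5 and 9]{K1}.

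\begin{definition}[Null-controllable pairs]
For $0<r<\rho$, the set $\cN_1(r)$ consists of the pairs $(f,u_0)\in\cF\times L^1$ for which some input gives a solution on $[0,1]$ with $\max_t\|u(t)\|_1\le r$ and $u(1)=0$. The set $\cN_\infty$ consists of the pairs for which some input gives a solution on $[0,\infty)$ with $\|u(t)\|_1\to0$.
\end{definition}

\section{Theorem: The Untruncated Operator is Lipschitz}
\label{sec:theorem}

For $B,r>0$, let $G_N(B,r)$ be the value of $-\cU_N$ at the constant coefficients $f_n\equiv B$ and the constant state $u\equiv r$.

\begin{theorem}[Joint Lipschitz property and best constants]
\label{thm:lip}
\leavevmode
\begin{itemize}
\item[(i)] For $0<R<\rho$ and all $(f,u),(\tilde f,\tilde u)\in\cD(R)$,
\begin{equation}
|\cU(f,u)-\cU(\tilde f,\tilde u)|\le\Lambda\,d_R(f,\tilde f)+(\Lambda-1)\|u-\tilde u\|_1 .
\label{eq:lipU}
\end{equation}
For small $\|u\|_\infty$ we have $\cU(f,u)=\lim_N\cU_N(f,u)$. If $(f,u_0)\notin\cD$, no input gives a solution on $[0,1]$.
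\item[(ii)] Let $a_n=B/n!$. For $f,\tilde f\in\cF$ and $\|u\|_\infty,\|\tilde u\|_\infty\le r$,
\begin{equation}
|\cU_N(f,u)-\cU_N(\tilde f,\tilde u)|\le\partial_BG_N(B,r)\max_{n\le N}\|f_n-\tilde f_n\|_\infty+\partial_rG_N(B,r)\|u-\tilde u\|_\infty .
\label{eq:lipUN}
\end{equation}
Neither constant can be lowered, even for constant coefficients and states.
\item[(iii)] In the setting of \textup{(ii)}, let $r_\star$ be the supremum of the $r>0$ for which the pair $f_n\equiv B$, $u\equiv r$ lies in $\cD$. Then $0<r_\star<\infty$. If $r<r_\star$, both constants in \eqref{eq:lipUN} are bounded in $N$. If $r>r_\star$, their $N$th roots have upper limit $r/r_\star$.
\end{itemize}
\end{theorem}

\begin{remark}
Part (ii) is the inequality of~\cite[Theorem 1]{K2} with optimal constants. For instance, the recursion \eqref{eq:pj} below gives $G_3=Br^2/6+(B/24+B^2/80)r^3$.
\end{remark}

\begin{remark}
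Corollary~1 of~\cite{K0} deduces an infinite radius of convergence when one constant $D$ serves for every $\rho$, and Remark~2 there lists bounded coefficients as an instance. For a nonzero plant, however, $D$ must grow with $\rho$. Part (iii) shows that the radius can be finite for bounded coefficients.
\end{remark}

\section{Proof of Theorem~\ref{thm:lip}}
\label{sec:proof1}

\subsection{A Globally Lipschitz Cut-off}

Fix $0<R<\rho$. Let $F^R[u](x)=F[\vartheta u](x)$, where $\vartheta$ is the scalar $\min(1,R/\|u\|_{1,x})$. This is continuous in $x$, depends only on $u|_{(0,x)}$, and equals $F[u](x)$ when $\|u\|_{1,x}\le R$. Radial retraction onto a ball is $2$-Lipschitz in any normed space, and $\phi(s)/s^2$ is nondecreasing. Hence \eqref{eq:Fbound} gives, for all $u,\tilde u\in L^1$,
\begin{equation}
|F^R[u](x)|\le\phi(R)\min\Bigl(1,\frac{\|u\|_{1,x}^2}{R^2}\Bigr),\qquad
|F^R[u](x)-\tilde F^R[\tilde u](x)|\le\ell\|u-\tilde u\|_{1,x}+d_R(f,\tilde f).
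\label{eq:FR}
\end{equation}
\emph{Cut-off} solutions and predictors are defined by \eqref{eq:mild} and \eqref{eq:pred} with $F^R$ in place of $F$ and no bound on the norm.

\begin{lemma}[Global solvability]
\label{lem:cut}
Every $(f,u)\in\cF\times L^1$ has a unique cut-off predictor $p$. The pair lies in $\cD(R)$ if and only if $\max_s\|p(s)\|_{1,1-s}\le R$, and then $p$ is its predictor. If $\kappa:L^1\to\R$ is Lipschitz and $v$ is locally integrable, the cut-off plant with $U(t)=\kappa(u(t))+v(t)$ has a unique solution on $[0,\infty)$ from every $u_0\in L^1$.
\end{lemma}

\begin{proof}
The right side of \eqref{eq:mild} maps $C([0,\tau];L^1)$ into itself, since translation is continuous in $L^1$. By \eqref{eq:FR}, the images of $u$ and $\tilde u$ differ at time $t$ by at most
\[
(\Lip(\kappa)+\ell)\int_0^t\|u(s)-\tilde u(s)\|_1\,ds
\]
in $L^1$. So some iterate of the map is a contraction, for every $\tau$. The same argument applies to \eqref{eq:pred}, with unknown $p(x,s)-u(x+s)\in C(\Theta)$. For functions obeying the bound $R$, the equations with $F$ and with $F^R$ coincide.
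\end{proof}

Let $K^R,\cT^R,\cU^R$ be given by \eqref{eq:K} with $F^R$ and the cut-off predictor. They are defined on all of $\cF\times L^1$ and agree with $K,\cT,\cU$ on $\cD(R)$.

\subsection{Lipschitz Dependence of the Predictor in Both Directions}

The next estimate takes the place of the contraction argument by which~\cite{K0,K1} invert the transformation. It requires no smallness.

\begin{lemma}[Forward and sideways bounds]
\label{lem:two}
For $(f,u),(\tilde f,\tilde u)\in\cF\times L^1$, let $p,\tilde p$ be the cut-off predictors and $w,\tilde w$ the cut-off transforms. Put $d=d_R(f,\tilde f)$ and $\delta=\min(\|u-\tilde u\|_1,\|w-\tilde w\|_1)$. Then
\begin{equation}
\|K^R[u]-\tilde K^R[\tilde u]\|_\infty\le(\Lambda-1)\delta+\Lambda d,\qquad
\max_s\|p(s)-\tilde p(s)\|_{1,1-s}\le\Lambda(\delta+d).
\label{eq:two}
\end{equation}
Consequently, for $q\in\{1,\infty\}$,
\begin{gather}
\|w-\tilde w\|_q\le\Lambda(\|u-\tilde u\|_q+d),\qquad
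\|u-\tilde u\|_q\le\Lambda(\|w-\tilde w\|_q+d),
\label{eq:bilip}\\
|\cU^R(f,u)|\le Q\|w\|_1^2 ,
\label{eq:quad}
\end{gather}
and $(f,u)\in\cD(R)$ whenever $\|u\|_1\le R/\Lambda$.
\end{lemma}

\begin{proof}
Let $g(x,s)=F^R[p(s)](x)$ and define $\tilde g$ likewise. Both are continuous on $\Theta$.

First let $H(s)=\max_x|g-\tilde g|(x,s)$ and $\delta'=\|u-\tilde u\|_1$. By \eqref{eq:pred}, $\|p(s)-\tilde p(s)\|_{1,1-s}\le\delta'+\int_0^sH$.

Alternatively let $H(x)=\max_s|g-\tilde g|(x,s)$ and $\delta'=\|w-\tilde w\|_1$. Equations \eqref{eq:pred} and \eqref{eq:K} give
\begin{equation}
p(x,s)=w(x+s)-\int_0^xg(\xi,x+s-\xi)\,d\xi ,
\label{eq:side}
\end{equation}
so $\|p(s)-\tilde p(s)\|_{1,x}\le\delta'+\int_0^xH$ for $(x,s)\in\Theta$.

In both cases \eqref{eq:FR} yields $H(y)\le\ell\delta'+d+\ell\int_0^yH$. Gr\"onwall's inequality gives $\int_0^1H\le(\Lambda-1)\delta'+\Lambda d$. In both cases $\int_0^1H$ also bounds $|K^R[u]-\tilde K^R[\tilde u]|$. This proves \eqref{eq:two}, and \eqref{eq:bilip} follows from $w=u-K^R[u]$. Taking $(\tilde f,\tilde u)=(f,0)$ gives $\|p(s)\|_{1,1-s}\le\Lambda\min(\|u\|_1,\|w\|_1)$. With \eqref{eq:FR} and Lemma~\ref{lem:cut}, this proves the last two claims.
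\end{proof}

\subsection{Expansion of the Predictor}

For bounded $u$, set $p_1(x,s)=u(x+s)$ and, for $j\ge2$,
\begin{equation}
\begin{aligned}
p_j(x,s)&=\int_0^sg_j(x+s-\sigma,\sigma)\,d\sigma,\\
g_j(x,s)&=\sum_{n=2}^j\ \sum_{\substack{j_1+\dots+j_n=j\\ j_i\ge1}}\int_{T_n(x)}f_n(x,\xi)\prod_{i=1}^np_{j_i}(\xi_i,s)\,d\xi .
\end{aligned}
\label{eq:pj}
\end{equation}
Let $f^+$ be the plant $f_n^+\equiv n!\,a_n$, and let $p_j^+,g_j^+$ correspond to $f^+$ and $u\equiv1$. Put $c_j=p_j^+(0,1)\ge0$ and $\Gamma(r)=\sum_{j\ge1}c_jr^j$.

\begin{lemma}[Majorant series]
\label{lem:maj}
Let $r>0$.
\begin{itemize}
\item[(a)] If $\|u\|_\infty\le r$ and $\Gamma(r)<\rho$, then $(f,u)\in\cD$ and $\cU(f,u)=-\sum_{j\ge2}p_j(0,1)$.
\item[(b)] If $(f^+,r)\in\cD(R)$, then $\Gamma(r)\le r+\phi(R)$. In particular, $\Gamma$ has a positive radius of convergence.
\item[(c)] If $r<\rho$ and $\phi(r/3)\ge48r$, then $(f^+,r)\notin\cD$.
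\end{itemize}
\end{lemma}

\begin{proof}
(a) By induction, $|p_j|\le r^jp_j^+$. Each $g_j^+$ is nonnegative and nondecreasing in $x$, so $p_j^+\le c_j$ on $\Theta$. Thus $p=\sum p_j$ converges uniformly, with $\sum|p_j|\le\Gamma(r)<\rho$. Substituting it in \eqref{eq:F} gives an absolutely convergent series. Grouping by degree shows that $p$ solves \eqref{eq:pred}.

(b) The Picard iterates of the cut-off equation, started at $r$, remain at least $r$. Hence $p\ge r=rp_1^+$. If $p\ge\sum_{j\le J}r^jp_j^+$, inserting this in \eqref{eq:pred} and dropping the terms of degree above $J+1$ gives the same inequality for $J+1$. So $\Gamma(r)\le p(0,1)\le r+\phi(R)$. By Lemma~\ref{lem:two} this applies to $r=R/\Lambda$.

(c) Suppose the predictor exists. It is positive, as in (b). For $0\le s\le y\le1$, the bounded function $V(y,s)=\int_0^{y-s}p(x,s)\,dx$ satisfies
\[
V(y,s)=r(y-s)+\int_s^y\!\!\int_0^s\phi(V(y',s'))\,ds'\,dy' .
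\]
Let $t_k=(1-2^{-k})/3$ and $\Omega_k=[\frac23+t_k,1]\times[t_k,\frac13]$. We claim that $V\ge4^kr/3$ on $\Omega_k$. This is clear for $k=0$. For $(y,s)\in\Omega_{k+1}$, the domain of integration contains the square $[\frac23+t_k,\frac23+t_{k+1}]\times[t_k,t_{k+1}]\subset\Omega_k$, of area $4^{-k}/36$. By induction,
\[
V(y,s)\ge\frac{4^{-k}}{36}\,\phi(4^kr/3)\ge\frac{4^k}{36}\,\phi(r/3)\ge\frac{4^{k+1}r}3 .
\]
The claim follows and contradicts the boundedness of $V$.
\end{proof}

\subsection{Completing the Proof of Theorem~\ref{thm:lip}}

\emph{(i)} Inequality \eqref{eq:lipU} follows from \eqref{eq:two}. A solution on $[0,1]$ has norm at most some $R<\rho$, and its restriction to $\Theta$ is a predictor. This proves the last claim.

Next let $u_0$ be smooth with compact support in $(0,1)$, and let $\lambda$ be small. The cut-off solution from $\lambda u_0$ with $U=0$ is continuous. By \eqref{eq:FR} and Gr\"onwall's inequality it is bounded by $\Lambda|\lambda|\|u_0\|_\infty$ for $t\le1$, so it is a solution. The function $u-K^V[u]$ is constant along characteristics and equals $u$ at $x=0$. Comparing its values at $(1,0)$ and $(0,1)$ gives $K^V[\lambda u_0](1)=-u(0,1)=\cU(f,\lambda u_0)$. Using Lemma~\ref{lem:maj}(a),(b) and equating powers of $\lambda$, we obtain
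\begin{equation}
\cU_N(f,u_0)=-\sum_{j=2}^Np_j(0,1).
\label{eq:ident}
\end{equation}
Both sides are continuous under bounded almost-everywhere convergence, so \eqref{eq:ident} holds for all bounded $u_0$. Lemma~\ref{lem:maj}(a) now gives $\cU=\lim\cU_N$ near zero.

\emph{(ii)} Unfolding \eqref{eq:pj} writes $p_j(0,1)$ as a finite sum of integrals against fixed positive measures. Each integrand is a product of $j$ values of $u$ and $k$ values of $f_2,\dots,f_j$, where $1\le k<j$. An integral whose measure has mass $\mu$ contributes $\mu B^kr^j$ to $G_N$. By telescoping, it changes by at most
\[
\mu\,kB^{k-1}r^j\max_{n\le N}\|f_n-\tilde f_n\|_\infty+\mu\,jB^kr^{j-1}\|u-\tilde u\|_\infty .
\]
Summing gives \eqref{eq:lipUN}. For optimality, compare the constant data $(B,r)$ with $(B-h,r)$ and with $(B,r-h)$, and let $h\downarrow0$.

\emph{(iii)} Here $\phi(s)=B(e^s-1-s)$ and $\rho=\infty$. By Lemma~\ref{lem:maj}, $r_\star$ is the radius of convergence of $\Gamma$ and lies in $(0,\infty)$. We have $G_N=\sum_{j=2}^Nc_j(B)r^j$, and $1\le k<j$ gives $c_j\le B\,\partial_Bc_j\le jc_j$. Both constants are therefore partial sums of power series with nonnegative coefficients and radius $r_\star$. The Cauchy--Hadamard formula finishes the proof.\qed

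\section{Neural Operator Approximation}
\label{sec:NO}

The set $\cD(R)$ is not compact, so the universal approximation argument of~\cite{BSK,K2} does not apply as it stands. Moreover, Lipschitz continuity alone does not give networks of moderate size~\cite{LS}. We use the familiar alternative of emulating a numerical scheme.

A \emph{network} is a feedforward network with skip connections and a linear output. Its \emph{size} is the number of nonzero weights. Its activation $\psi$ is locally Lipschitz, and is $C^2$ near some $y_0$ with $\psi''(y_0)\ne0$. Examples are $\tanh$, squared ReLU, and the GELU used in~\cite{K2}.

\begin{theorem}[Surrogate of explicit size]
\label{thm:NO}
Fix $0<R<\rho$ and $L>0$, and let $0<\eps\le1/2$.
\begin{itemize}
\item[(i)] There are $C=C(\phi,R,L)$, integers $m\le C/\eps$ and $N\le C\log(1/\eps)$, and a network $\hU$ of size at most $Cm^{N+2}$ such that
\begin{equation}
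|\hU(f,u)-\cU(f,u)|\le\eps\qquad\text{for all }(f,u)\in\cD(R)\text{ with }f\in\cF_L .
\label{eq:NO}
\end{equation}
Its inputs are the integrals of $u$ over $m$ equal cells and at most $2m^{N+1}$ point values of $f_2,\dots,f_N$. If $\phi$ is a polynomial, $N$ can be taken to be its degree.
\item[(ii)] If a map satisfies \eqref{eq:NO} and depends on $f_n$ only through its values at $J\ge1$ fixed points, then
\begin{equation}
J\ge\Bigl(\frac{\min(1,L)\,a_n(R/\Lambda)^n}{8(n+1)^2\,\eps}\Bigr)^{n+1}.
\label{eq:lower}
\end{equation}
\end{itemize}
\end{theorem}

For $\phi$ of degree $N$, the size is $O(\eps^{-N-2})$, and the number $O(\eps^{-N-1})$ of samples has the optimal order. In general the size is $\exp(O(\log^2(1/\eps)))$. When $a_n=D/\rho^{n-1}$, the base in \eqref{eq:lower} is at least $e^{-C_1n}/\eps$ for some $C_1>0$. Taking $n=\lfloor\log(1/\eps)/(2C_1)\rfloor$ shows that $\exp(\log^2(1/\eps)/(4C_1))$ samples are necessary for small $\eps$.

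To define the scheme, let $m,N\ge2$, $h=1/m$, $I_i=[ih,(i+1)h]$ and
\[
\Phi_i(\mu)=\sum_{n=2}^N\frac1{n!}\sum_{0\le j_1,\dots,j_n<i}f_n(ih,j_1h,\dots,j_nh)\,\mu_{j_1}\cdots\mu_{j_n}.
\]
The vectors $\mu^k=(\mu^k_i)_{0\le i<m-k}$ and the output $P$ are given by
\begin{equation}
\mu_i^0=\int_{I_i}u,\qquad
\mu_{i-1}^{k+1}=\mu_i^k+h^2\Phi_i(\mu^k)\quad(1\le i<m-k),\qquad
P=-h\sum_{k=0}^{m-1}\Phi_{m-k}(\mu^k).
\label{eq:scheme}
\end{equation}

\begin{lemma}[Error of the scheme]
\label{lem:scheme}
Let $R<R'<\rho$, $\gamma=\phi'(R')$, $\tau_N=\sum_{n>N}a_nR^n$ and
\[
\eta=h\bigl[(L+2\gamma)\phi(R)+2\gamma R\bigr]+\tau_N .
\]
If $e^\gamma\eta\le R'-R$, then $|P-\cU(f,u)|\le e^\gamma\eta$ for all $(f,u)\in\cD(R)$ with $f\in\cF_L$.
\end{lemma}

\begin{proof}
Let $g(x,s)=F[p(s)](x)$. For $i<m-k$ put $\pi_i^k=\int_{I_i}p(x,kh)\,dx$ and $A_i^k=\int_{I_i}|p(x,kh)|\,dx$, and put $A_{m-k}^k=0$. Since $(f,u)\in\cD(R)$ and $|p(x,kh)|\le|u(x+kh)|+\phi(R)$,
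\begin{equation}
\sum_iA_i^k\le R,\qquad\sum_kA_0^k\le R+\phi(R).
\label{eq:A}
\end{equation}

\emph{Consistency.} Let $1\le i\le m-k$, $x\in I_i\cap[0,1-kh]$ and $0\le\sigma\le h$. We claim that
\begin{equation}
|g(x-\sigma,kh+\sigma)-\Phi_i(\pi^k)|\le\zeta+\gamma(A_0^k+A_i^k),\qquad\zeta=(L+\gamma)h\phi(R)+\tau_N .
\label{eq:cons}
\end{equation}
By \eqref{eq:pred}, $|p(\xi,kh+\sigma)-p(\xi+\sigma,kh)|\le h\phi(R)$. Replacing the first profile by the second changes $g$ by at most $\gamma h\phi(R)$. Dropping the orders above $N$ costs at most $\tau_N$. What remains is
\[
\sum_{n=2}^N\frac1{n!}\int_{[\sigma,x]^n}f_n(x-\sigma,\xi_1-\sigma,\dots,\xi_n-\sigma)\prod_{j=1}^np(\xi_j,kh)\,d\xi .
\]
Shrinking the domain to $[\sigma,ih]^n$ costs at most $\gamma A_i^k$. Replacing the coefficient by $f_n(ih,h\lfloor\xi_1/h\rfloor,\dots,h\lfloor\xi_n/h\rfloor)$ moves each argument by at most $h$ and costs at most $Lh\phi(R)$. Enlarging the domain to $[0,ih]^n$ costs at most $\gamma A_0^k$. The result is $\Phi_i(\pi^k)$, which proves \eqref{eq:cons}.

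\emph{Accumulation.} The exact quantities satisfy
\[
\pi_{i-1}^{k+1}=\pi_i^k+\int_{I_i}\!\int_0^hg(x-\sigma,kh+\sigma)\,d\sigma\,dx,\qquad
\cU=-\sum_{k=0}^{m-1}\int_0^hg(1-kh-\sigma,kh+\sigma)\,d\sigma .
\]
Put $\eta_k=h(\zeta+\gamma A_0^k)+h^2\gamma R$, so that $\sum_k\eta_k\le\eta$ by \eqref{eq:A}. By \eqref{eq:cons}, $\pi$ satisfies step $k$ of \eqref{eq:scheme} up to an error of $1$-norm at most $\eta_k$, and $|\cU+h\sum_k\Phi_{m-k}(\pi^k)|\le\eta$.

Each $\Phi_i$ is $\gamma$-Lipschitz on the $1$-norm ball of radius $R'$. So $E_k=\sum_i|\mu_i^k-\pi_i^k|$ obeys $E_0=0$ and $E_{k+1}\le(1+h\gamma)E_k+\eta_k$ as long as $E_k\le R'-R$. Induction gives $E_k\le(1+h\gamma)^k\sum_{j<k}\eta_j\le e^\gamma\eta\le R'-R$ for all $k<m$. Therefore
\[
|P-\cU|\le\eta+h\gamma\sum_{k=0}^{m-1}(1+h\gamma)^k\eta=(1+h\gamma)^m\eta\le e^\gamma\eta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:NO}]
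(i) Fix $R'\in(R,\rho)$. Since $\tau_N\le(R/R')^{N+1}\phi(R')$, integers $m,N$ of the stated size give $e^\gamma\eta\le\min(\eps/2,R'-R)$. Each step of \eqref{eq:scheme} involves at most $2m^N$ monomials in $\mu^k$, each obtained from a shorter one by one multiplication, and at most $2m^{N+1}$ products of a monomial and a sample. So $P$ is computed by $O(m^{N+2})$ products and linear combinations of two numbers, with an absolute constant. Regard a linear combination as its product with $1$.

Replace every product $ab$ by the four-neuron gate of Lin, Tegmark and Rolnick~\cite{LTR},
\[
\frac{\chi(\lambda(a+b))-\chi(\lambda(a-b))}{4\lambda^2\psi''(y_0)},\qquad\chi(y)=\psi(y_0+y)+\psi(y_0-y).
\]
By Taylor's formula the gate tends to $ab$ locally uniformly as $\lambda\to0$. The resulting network has size $O(m^{N+2})$ for every $\lambda$, and tends to $P$ uniformly on the bounded set of possible inputs. Fix $\lambda$ so that the difference is at most $\eps/2$.

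(ii) We use the fooling-function argument from numerical integration~\cite{Nov}. Let $S$ be the set of sample points and $c=R/\Lambda$. Let $f_n=n!\,a_n\min(1,L\operatorname{dist}_\infty(\cdot,S))$, and let the other coefficients vanish. Then $f\in\cF_L$, and $(f,c),(0,c)\in\cD(R)$ by Lemma~\ref{lem:two}. The map takes the same value at these two pairs, and $\cU(0,c)=0$. Since $f_n\ge0$, the predictor of $(f,c)$ is at least $c$. Hence $2\eps\ge-\cU(f,c)\ge c^n\int_{\Delta_n}f_n$.

Put $\delta=J^{-1/(n+1)}/(2n+2)$. The cubes of half-side $\delta$ centered on $S$ have total volume at most $(n+1)^{-n-1}\le\frac12|\Delta_n|$, where $|\Delta_n|=1/(n+1)!$. So $\int_{\Delta_n}f_n\ge a_n\min(1,L)\,\delta/(2n+2)$, and \eqref{eq:lower} follows.
\end{proof}

\section{Closed Loop and Target System}
\label{sec:target}

For the cut-off plant, the linearization is global.

\begin{lemma}[Target system]
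\label{lem:target}
Let $u$ be a cut-off solution on $[0,\infty)$ with input $U$. The cut-off predictor of $u(t)$ is $(x,s)\mapsto u(x,t+s)$. The transform $w(t)=\cT^R[u(t)]$ satisfies $w(x,t)=Y(x+t)$, where
\begin{equation}
Y=\cT^R[u_0]\ \text{ on }(0,1),\qquad Y(1+t)=U(t)-\cU^R(f,u(t))\ \text{ for }t>0 .
\label{eq:Y}
\end{equation}
\end{lemma}

\begin{proof}
Let $g(x,t)=F^R[u(t)](x)$. Subtracting two instances of \eqref{eq:mild} on one characteristic gives $u(x,t+s)=u(x+s,t)+\int_0^sg(x+s-\sigma,t+\sigma)\,d\sigma$ on $\Theta$. This is the first claim. Define $Y(y)=z(y)+\int_{(y-1)_+}^yg(y-s,s)\,ds$. By \eqref{eq:K} and \eqref{eq:mild},
\[
w(x,t)=u(x,t)+\int_t^{t+x}g(x+t-s,s)\,ds=Y(x+t).
\]
Finally, $Y(1+t)=U(t)+\int_t^{t+1}g(1+t-s,s)\,ds=U(t)-\cU^R(f,u(t))$.
\end{proof}

By Lemmas~\ref{lem:cut} and~\ref{lem:two}, the cut-off plant under $U=\cU^R(f,u)$ has a global solution from every $u_0$. Call it $u^*$. Let $M_R\le\phi(R)$ be the supremum of $|F[u](x)|$ over $x\in[0,1]$ and $\|u\|_{1,x}\le R$.

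\begin{lemma}[The trajectory that vanishes at time one]
\label{lem:dead}
We have $u^*(t)=0$ for $t\ge1$. Every cut-off solution $u$ with the same $(f,u_0)$ satisfies
\begin{equation}
\max_{0\le t\le1}\|u(t)-u^*(t)\|_1\le\Lambda^2\|u(1)\|_1 .
\label{eq:rigid}
\end{equation}
For $r\le R$, the pair $(f,u_0)$ lies in $\cN_1(r)$ if and only if $\max_t\|u^*(t)\|_1\le r$. In particular,
\begin{equation}
\|u_0\|_1+\tfrac12M_R\le R\quad\Longrightarrow\quad(f,u_0)\in\cN_1(R).
\label{eq:ball}
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:Y}, $Y^*=0$ on $(1,\infty)$, so $u^*(t)=0$ for $t\ge1$ by \eqref{eq:bilip}. Also $Y=Y^*$ on $(0,1)$. For $t\le1$ it follows that
\[
\|w(t)-w^*(t)\|_1\le\|Y\|_{L^1(1,2)}=\|w(1)\|_1\le\Lambda\|u(1)\|_1 ,
\]
and \eqref{eq:bilip} gives \eqref{eq:rigid}. Within the ball of radius $R$, solutions and cut-off solutions coincide. By \eqref{eq:rigid}, $u^*$ is the only candidate in the definition of $\cN_1(r)$.

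Let $t\le1$. For $x<1-t$, \eqref{eq:mild} gives $|u^*(x,t)|\le|u_0(x+t)|+tM_R$. For $x>1-t$, following the characteristic forward to time one gives $|u^*(x,t)|\le(1-t)M_R$. So $\|u^*(t)\|_1\le\|u_0\|_1+2t(1-t)M_R$, which proves \eqref{eq:ball}.
\end{proof}

\section{Asymptotic Stability under Neural-Operator Feedback}
\label{sec:stab}

\begin{definition}[Surrogate]
An \emph{$(R,\eps)$-surrogate for $f$} is a map $\hU(f,\cdot)$ that is Lipschitz in the $L^1$ norm, with any constant, on the ball $\|u\|_1\le R$ and satisfies $|\hU(f,u)-\cU(f,u)|\le\eps$ whenever $(f,u)\in\cD(R)$.
\end{definition}

The network of Theorem~\ref{thm:NO} is an $(R,\eps)$-surrogate for all $f\in\cF_L$ at once. The results below do not depend on the architecture. We pass the output through the dead zone
\[
S_\eps(y)=(y-\eps)_+-(-y-\eps)_+ ,
\]
which consists of two ReLU neurons.

\begin{theorem}[Stabilization on the basin of the exact linearizer]
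\label{thm:stab}
Let $0<r<R<\rho$, let $\Lambda,Q$ be as in \eqref{eq:const}, and let $\eps>0$ satisfy
\begin{equation}
2\Lambda\eps<R-r,\qquad\theta:=2Q\eps<1 .
\label{eq:eps}
\end{equation}
Let $(f,u_0)\in\cN_1(r)$, and let $\hU$ be an $(R,\eps)$-surrogate for $f$. Under
\begin{equation}
U(t)=S_\eps\bigl(\hU(f,u(t))\bigr)
\label{eq:law}
\end{equation}
the plant has a unique solution on $[0,\infty)$, with the following properties.
\begin{itemize}
\item[(i)] \emph{(Transient.)} For $t\ge0$, $\|u(t)-u^*(t)\|_\infty\le2\Lambda\eps$, and hence $\|u(t)\|_1\le r+2\Lambda\eps$.
\item[(ii)] \emph{(Stability.)} If $u_0$ is bounded, $\|u(t)\|_\infty\le\Lambda^2\|u_0\|_\infty$ for $t\ge0$.
\item[(iii)] \emph{(Doubly exponential decay.)} For $t\ge1$,
\[
\|u(t)\|_\infty\le\Lambda\min\bigl(2\eps,\Lambda\|u_0\|_\infty\bigr)\,\theta^{\,2^{\lfloor t\rfloor-1}-1}.
\]
\end{itemize}
The hypothesis $(f,u_0)\in\cN_1(r)$ is sharp in the following sense.
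\begin{itemize}
\item[(iv)] \emph{(Maximality.)} If $(f,u_0)\notin\cN_1(r)$, there is $\delta>0$ such that no input gives a solution with $\max_{t\le1}\|u(t)\|_1\le r+\delta$ and $\|u(1)\|_1\le\delta$. Moreover, the exact feedback $U=\cU(f,u)$ has a global solution if and only if $(f,u_0)\in\bigcup_{r'<\rho}\cN_1(r')$.
\end{itemize}
\end{theorem}

States that need longer than one transport time are beyond the exact linearizer itself. They can be reached by adding a feedforward that is reselected from the current state once per unit time.

\begin{theorem}[Stabilization from asymptotic null controllability]
\label{thm:all}
Let $\mathcal C\subset\cN_\infty$ be compact in $\cF\times L^1$. There are $R<\rho$, numbers $\eps_*\in(0,1/(2Q))$ and $\delta_*>0$, an integer $T$, finitely many $v_j\in L^1(0,1)$, and a selection rule $j(f,u)$ with the following property. Let $0<\eps\le\eps_*$, $(f,u_0)\in\mathcal C$, and let $\hU$ be an $(R,\eps)$-surrogate for $f$. Under
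\begin{equation}
U(t)=S_\eps\bigl(\hU(f,u(t))\bigr)+v_{j(f,u(k))}(t-k),\qquad k\le t<k+1,\quad k=0,1,\dots,
\label{eq:law2}
\end{equation}
the plant has a unique global solution. It satisfies $\|u(t)\|_1\le R$, the feedforward vanishes for $t\ge T$, and
\[
\|u(t)\|_\infty\le2\Lambda\eps\,(2Q\eps)^{\,2^{\lfloor t\rfloor-T-1}-1},\qquad t\ge T+1 .
\]
For every plant occurring in $\mathcal C$ and every $u_0$ with $\|u_0\|_1<\delta_*$, the solution is also global, the feedforward vanishes throughout, and Theorem~\ref{thm:stab}\textup{(ii),(iii)} hold.
\end{theorem}

\begin{remark}[Comparison with the earlier ball]
\label{rem:compare}
Theorem~3 of~\cite{K2} requires $\|u_0\|_\infty<r_0(1-\lambda)/(1+\lambda)$, where $\lambda=\Lip_K(r_0)<1$ is the Lipschitz bound for $K^V$ from~\cite[Lemma 5]{K1}. For such $u_0$ and all large $N$, \cite[Theorem 1]{K1} gives solutions with $\|u(t)\|_\infty\le r_0$, and $\|u(1)\|_\infty\to0$ as $N\to\infty$. By (iv), that ball lies in $\cN_1(r_0)$.

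That ball is in fact attracted to the origin with $U=0$. The function $\Lip_K$ is convex and vanishes at zero, so $r_0(1-\lambda)/(1+\lambda)$ decreases in $r_0$ once $\lambda>\sqrt2-1$. We may therefore assume $\lambda\le\sqrt2-1$. By~\cite[Lemma 4]{K1}, the zero input leaves a boundary residual of at most $\frac\lambda2\|u\|_\infty$. The iteration in~\cite[Section 8]{K2} then applies with $\eps=0$ and ratio $\lambda/(2-2\lambda)<1$.
\end{remark}

\begin{remark}[An explicit ball of the optimal order]
Let $a_n=D/\rho^{n-1}$ and $r=\rho/(1+D)$, so that $\phi(r)=r$. By \eqref{eq:ball}, $\cN_1(r)$ contains all pairs with
\[
\|u_0\|_1\le\frac{\rho}{2(1+D)} .
\]
Over the class $\cF$ this radius is optimal up to an absolute factor, even among sup-norm balls and for arbitrary inputs. Indeed, the plant $f^+$ has no solution on $[0,1]$ from the constant state $\rho\min(1,432/D)$. Either that state is outside the domain of $F$, or Lemma~\ref{lem:maj}(c) applies because $\phi(s)\ge Ds^2/\rho$.
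\end{remark}

\begin{remark}[What is asked of the network]
We require accuracy on all of $\cD(R)$, whereas~\cite{K2} requires it on Lipschitz states and assumes that the trajectory remains among them. Theorem~\ref{thm:NO} meets our requirement by reading cell integrals of the state. It is an existence result, with no claim about training or about the magnitude of the weights. If the dead zone is omitted, Lemma~\ref{lem:track} still gives (i), with $\Lambda\eps$ in place of $2\Lambda\eps$.
\end{remark}

\section{Proof of Theorems~\ref{thm:stab} and~\ref{thm:all}}
\label{sec:proofstab}

The first lemma shows that errors do not accumulate along a bounded trajectory, however long it is. The second removes the residual.

\begin{lemma}[Tracking]
\label{lem:track}
Let $\bar u$ be a global solution for the plant $\bar f$ and input $\bar U$, with $\|\bar u(t)\|_1\le r<R$. Put $v(t)=\bar U(t)-\cU(\bar f,\bar u(t))$. Let $\kappa$ be an $(R,\eps')$-surrogate for $f$, let $d=d_R(f,\bar f)$, and suppose that
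\begin{equation}
\Lambda\eps'+2\Lambda^2\bigl(\|u_0-\bar u(0)\|_1+d\bigr)<R-r .
\label{eq:tube}
\end{equation}
Then the plant $f$ under $U=\kappa(u)+v$ has a unique global solution, $(f,u(t))\in\cD(R)$ for all $t$, and
\[
\|u(t)-\bar u(t)\|_\infty\le\Lambda(\eps'+d),\qquad t\ge1 .
\]
If $(f,u_0)=(\bar f,\bar u(0))$, this bound holds for all $t\ge0$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:target}, $(\bar f,\bar u(t))\in\cD(r)$, so $v$ is defined and $\bar Y(1+t)=v(t)$. Extend $\kappa$ from the ball of radius $R$ to $L^1$ by radial retraction, and let $u$ be the cut-off solution from Lemma~\ref{lem:cut}. The function
\[
\nu(t)=\max_{0\le s\le1}\|u(t+s)\|_{1,1-s}
\]
is continuous, and $\nu(t)\le R$ exactly when $(f,u(t))\in\cD(R)$. Put $\delta=\|u_0-\bar u(0)\|_1+d$. Lemma~\ref{lem:two} gives $\nu(0)\le r+\Lambda\delta<R$ and $\|Y-\bar Y\|_{L^1(0,1)}\le\Lambda\delta$.

Suppose $\nu\le R$ on $[0,t]$. For $0<s\le t$, \eqref{eq:Y} gives
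\[
|Y(1+s)-\bar Y(1+s)|=|\kappa(u(s))-\cU(f,u(s))|\le\eps' .
\]
Hence $\|w(t)-\bar w(t)\|_1\le\Lambda\delta+\eps'$. By \eqref{eq:two} and \eqref{eq:tube}, $\nu(t)\le r+\Lambda(\Lambda\delta+\eps'+d)<R$. So $\nu$ never reaches $R$, and $u$ solves the original closed loop. Any other solution agrees with $u$ as long as its norm is at most $R$, and hence, by continuity, for all time.

We now have $|Y-\bar Y|\le\eps'$ on $(1,\infty)$, and $Y=\bar Y$ on $(0,1)$ if the data coincide. The stated bounds follow from \eqref{eq:bilip} with $q=\infty$.
\end{proof}

\begin{lemma}[Decay]
\label{lem:decay}
Let $\hU$ be an $(R,\eps)$-surrogate for $f$ with $\theta=2Q\eps<1$. Every global solution under \eqref{eq:law} with $(f,u(t))\in\cD(R)$ for all $t$ satisfies Theorem~\ref{thm:stab}\textup{(ii),(iii)}.
\end{lemma}

\begin{proof}
We use the shrinkage property of soft thresholding~\cite{Don}: if $|\hat y-y|\le\eps$, then $S_\eps(\hat y)$ lies between $0$ and $y$ and is within $2\eps$ of $y$. Indeed, if $|\hat y|\le\eps$, then $S_\eps(\hat y)=0$ and $|y|\le2\eps$. If $\hat y>\eps$, then $0<S_\eps(\hat y)\le y\le S_\eps(\hat y)+2\eps$. The remaining case is symmetric.

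By \eqref{eq:quad}, the boundary value $b(t)=Y(1+t)=U(t)-\cU(f,u(t))$ therefore satisfies
\begin{equation}
|b(t)|\le\min\bigl(2\eps,\,Q\|w(t)\|_1^2\bigr)\le\sqrt\theta\,\|w(t)\|_1 .
\label{eq:b}
\end{equation}
Let $\beta_k=\sup_{t\ge k}|b(t)|\le2\eps$. Lemma~\ref{lem:target} gives $\|w(t)\|_\infty\le\max(\|w(0)\|_\infty,\beta_0)$ for all $t$, and $\|w(t)\|_\infty\le\beta_k$ for $t\ge k+1$.

By \eqref{eq:b}, $\beta_0\le\sqrt\theta\max(\|w(0)\|_\infty,\beta_0)$. Since $\theta<1$, this forces $\beta_0\le\|w(0)\|_\infty\le\Lambda\|u_0\|_\infty$. Now (ii) follows from \eqref{eq:bilip}. Also by \eqref{eq:b}, $\beta_{k+1}\le Q\beta_k^2$, so $\beta_k\le\beta_0\theta^{2^k-1}$. For $t\ge1$ we have $\|u(t)\|_\infty\le\Lambda\beta_{\lfloor t\rfloor-1}$, which gives (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
\emph{(i)--(iii).} By Lemma~\ref{lem:dead}, $u^*$ is a global solution of norm at most $r$. Along it $\cU^R=\cU$, so its signal $v$ is zero. The map $S_\eps\circ\hU$ is an $(R,2\eps)$-surrogate. Lemma~\ref{lem:track}, with $\bar f=f$ and $\bar u=u^*$, gives existence, uniqueness and (i). Lemma~\ref{lem:decay} gives (ii) and (iii).

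\emph{(iv).} Suppose such solutions exist for arbitrarily small $\delta$. For $\delta\le R-r$ they are cut-off solutions on $[0,1]$, so \eqref{eq:rigid} gives $\max_t\|u^*(t)\|_1\le r+\delta+\Lambda^2\delta$. Letting $\delta\to0$ shows that $(f,u_0)\in\cN_1(r)$.

If $(f,u_0)\in\cN_1(r')$, then $u^*$, built with a cut-off radius above $r'$, solves the exact closed loop. Conversely, a global solution of the exact closed loop has norm at most some $r'<\rho$ on $[0,2]$. There it equals the cut-off solution with radius $r'$ and the same input. Lemma~\ref{lem:target} gives $(f,u(t))\in\cD(r')$ for $t\le1$ and then $Y=0$ on $(1,2)$. Thus $w(1)=0$, and so $u(1)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
We patch open-loop trajectories into a feedback, in the spirit of~\cite{CLSS} and of the trajectory libraries of~\cite{TMTR}.

\emph{References.} A \emph{reference} consists of a plant $\bar f$, radii $0<\bar r<\bar R<\rho$, an integer $n\ge0$, and a global solution $\bar u$ for $\bar f$ that has norm at most $\bar r$ and vanishes, together with its input, for $t\ge n$. Its signal is the function $v$ of Lemma~\ref{lem:track}, restricted to $(0,1)$. The signal is zero when $n=0$. With $\bar\Lambda=e^{2\phi'(\bar R)}$ and $\bar\delta=(\bar R-\bar r)/(4\bar\Lambda^2)$, its \emph{cell} is the open set
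\[
\bigl\{(f,u):\ \|u-\bar u(0)\|_1<\bar\delta,\ \ d_{\bar R}(f,\bar f)<\bar\delta/(2\bar\Lambda)\bigr\}.
\]
Its \emph{successor} has the same plant and radii, the solution $t\mapsto\bar u(t+1)$, and the integer $\max(n-1,0)$.

Every pair in $\cN_\infty$ is the initial pair of a reference. To see this, fix $s>0$ so small that $s-\phi(s)/2>0$, follow a convergent trajectory until its norm is below this number, and then apply \eqref{eq:ball}.

\emph{The library.} Cover $\mathcal C$ by finitely many cells. Also cover the compact set $\{(f,0):f\text{ occurs in }\mathcal C\}$ by finitely many cells of references with $n=0$. Add all iterated successors. The resulting library is finite. Let $R$ and $T$ be the largest $\bar R$ and $n$ in it, and let $\delta_*$ be the smallest $\bar\delta$. Choose $\eps_*\in(0,1/(2Q))$ with $2\eps_*\le\bar\delta/(2\bar\Lambda)$ for every member. The rule $j(f,u)$ selects, among the members whose cell contains $(f,u)$, one with the least $n$. Ties are broken by a fixed order.

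\emph{One step.} Suppose $(f,u(k))$ lies in some cell, and consider the selected member. The map $S_\eps\circ\hU$ is an $(\bar R,2\eps)$-surrogate. The left side of \eqref{eq:tube}, with radius $\bar R$ and $\eps'=2\eps$, is at most $\bar\delta/2+3\bar\Lambda^2\bar\delta<\bar R-\bar r$. By Lemma~\ref{lem:track}, the solution continues uniquely over $[k,k+1]$ with $(f,u(t))\in\cD(\bar R)\subset\cD(R)$, and
\[
\|u(k+1)-\bar u(1)\|_1\le\bar\Lambda\bigl(2\eps+d_{\bar R}(f,\bar f)\bigr)<\bar\delta .
\]
So $(f,u(k+1))$ lies in the cell of the successor.

\emph{Conclusion.} The selected integer falls by at least one at each step until it is zero, and then it stays zero. Hence the solution is global, and \eqref{eq:law2} reduces to \eqref{eq:law} for $t\ge T$. Lemma~\ref{lem:decay}, started at time $T$, gives the decay estimate. If $\|u_0\|_1<\delta_*$, then $(f,u_0)$ lies in a cell with $n=0$, and the same lemma applies from time zero.
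\end{proof}

\section{Example}
\label{sec:example}

For $\alpha>0$, consider
\begin{equation}
u_t=u_x+\alpha\sin^5\Bigl(\int_0^xu(\xi,t)\,d\xi\Bigr),\qquad u(1,t)=U(t).
\label{eq:ex}
\end{equation}
The coefficients $f_n$ are constants, namely the derivatives of $\alpha\sin^5$ at zero. Assumption~\ref{ass:f} holds with $\phi=\alpha\sinh^5$ and $\rho=\infty$, and $f\in\cF_L$ for every $L$.

\paragraph*{Control is needed.}
Take a small nonzero periodic solution of $V''+\sin^5V=0$ with $V(0)=0$. Let $t_0>0$ be a zero of $V'$, and choose $\alpha=t_0^2$. Then $u(x)=t_0V'(t_0x)$ is a nonzero equilibrium of \eqref{eq:ex} with $U=0$.

\paragraph*{The Volterra feedback diverges.}
Since $\sin^5(\mathrm{i}y)=\mathrm{i}\sinh^5y$, we have $f_n=\mathrm{i}^{1-n}f_n^+$. For $u\equiv r$, induction in \eqref{eq:pj} gives $p_j=\mathrm{i}^{1-j}r^jp_j^+$. By \eqref{eq:ident}, $|\cU_N(f,r)-\cU_{N-1}(f,r)|=c_Nr^N$. The radius of convergence of $\Gamma$ is finite by Lemma~\ref{lem:maj}(a),(c). For every $r$ beyond it, the sequence $\cU_N(f,r)$ is unbounded.

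\paragraph*{The neural feedback is semiglobal.}
Here $M_R\le\alpha$ for every $R$. By \eqref{eq:ball}, $(f,u_0)\in\cN_1(r_0+\alpha/2)$ whenever $\|u_0\|_1\le r_0$. For every $r_0$, Theorems~\ref{thm:NO} and~\ref{thm:stab} therefore give one finite network whose static feedback \eqref{eq:law} drives this whole ball to the origin at a doubly exponential rate.

\section{Conclusion}

The Volterra linearizer is the Taylor series of a prediction of the outflow. Approximating the prediction frees the neural feedback from both the contraction radius and the convergence radius of that series. With enough accuracy, static feedback covers each set $\cN_1(r)$, and a switched feedforward extends this to each compact subset of $\cN_\infty$. The required accuracy depends on the set to be stabilized, and once it is met the state converges to zero.

\end{document}
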